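# Generalized Straight-Through Estimators by Centering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Straight-through estimators backpropagate through a discrete random variable by means of a surrogate Jacobian. Hooper and Shekhovtsov (2026) characterized the single-sample estimators that are linear in the loss and unbiased for linear losses: they are exactly those admitting a surrogate whose mean is the embedding matrix. Their proof uses a lemma on the probability simplex, a rank assumption on the model and a null space computation. We give a proof of a few lines that needs none of the three. The surrogate is written down directly, by running the estimator on the coordinate functions and centering the result. As a secondary application, we obtain the minimum variance estimators of this class by expanding a square.

## 1 INTRODUCTION

Training a model with discrete random variables requires the gradient of an expectation whose samples cannot be differentiated. A common remedy keeps the discrete sample in the forward pass and inserts a surrogate Jacobian in the backward pass (Bengio et al., 2013; Gregor et al., 2014; Shekhovtsov, 2023; Liu et al., 2023). The main theorem of Hooper and Shekhovtsov (2026), the *Generalized ST* theorem, says that two axioms force this form. It also says that the surrogate can be chosen to have the embedding matrix as its mean.

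Most of their proof is spent on the second claim. It first determines what the discrepancy between the two matrices looks like, and then subtracts it. Is the first of these steps needed?

We show that it is not. The unbiasedness axiom says precisely that the chain rule annihilates the discrepancy, so it can be subtracted whatever its shape. This gives the complete proof in Section 3, valid for every differentiable parameterization. Section 4, on which that proof does not depend, uses the centered form to shorten the derivation of the optimal estimators.

## 2 BACKGROUND AND RELATED WORK

Let $x\in\{1,\dots,K\}$ have probability vector $\pi=\pi(\eta)$, differentiable in $\eta\in\mathbb R^r$, with $K\times r$ Jacobian $J^\pi_\eta$. State $k$ is embedded as $\phi(k)\in\mathbb R^d$. The *embedding matrix* $\Phi\in\mathbb R^{d\times K}$ has columns $\phi(k)$, and the mean embedding is $\bar\phi=\Phi\pi$. For a differentiable loss $\mathcal L\colon\mathbb R^d\to\mathbb R$, the row vector $J_\phi$ denotes its derivative at $\phi(x)$. The quantity to be estimated is $\frac{\mathrm d}{\mathrm d\eta}\mathbb E[\mathcal L(\phi(x))]$.

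**Straight-Through (ST) and ZGR** are the two basic examples (Shekhovtsov and Yanush, 2021; Shekhovtsov, 2023):

$$\hat J^{\rm ST}_\eta=J_\phi\Phi J^\pi_\eta,\qquad \hat J^{\rm ZGR}_\eta=\tfrac12J_\phi\Big(\Phi J^\pi_\eta+(\phi(x)-\bar\phi)\tfrac{\mathrm d\log\pi_x}{\mathrm d\eta}\Big).\tag{1}$$

**Generalized ST (GST).** The only earlier proof of Theorem 1 known to us is that of Hooper and Shekhovtsov (2026, Appendix A). It has five steps.

1. Linearity gives a matrix $\tilde S(x)$ representing the estimator.
2. Unbiasedness gives $(\mathbb E[\tilde S]-\Phi)J^\pi_\eta=0$.
3. A lemma on the simplex gives $\mathbf 1^\top J^\pi_\eta=0$.
4. The model is assumed rich enough that $J^\pi_\eta$ has rank $K-1$.
5. The left null space of $J^\pi_\eta$ is then spanned by $\mathbf 1^\top$. Hence $\mathbb E[\tilde S]-\Phi=b\mathbf 1^\top$ for some $b$, and this matrix is subtracted.

We keep the two direct uses of the axioms and the idea of subtracting a constant matrix. Steps 3 and 4 and the null space argument are removed, and no other argument takes their place.

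**Control Variates and Least-Norm Weights.** Adding a centered random term is the classical control variate construction (see Mohamed et al., 2020). Jankowiak and Karaletsos (2019) use it to vary pathwise gradients of continuous variables. Jankowiak and Obermeyer (2018) derive an affine optimal transport field for the Gaussian, a continuous analogue of the solutions in Section 4. For discrete variables, He and Wu (2026) impose exactness on polynomials and prove optimality of the least-norm weight by an orthogonal decomposition. They recover the quadratically unbiased 1D and one-hot estimators of Hooper and Shekhovtsov. Their construction starts from the factored form, which is the conclusion of Theorem 1.

## 3 GENERALIZED STRAIGHT-THROUGH BY CENTERING

The definition, axioms and theorem below are due to Hooper and Shekhovtsov (2026). We include the standing hypothesis of their theorem in the definition.

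**Definition 1** (Single-Sample Estimator). *An estimator is a rule that computes a row vector $\hat J_\pi\in\mathbb R^{1\times K}$ from the sample $x$, the derivative $J_\phi$, the embedding $\phi$ and the probabilities $\pi$. Its estimate of the gradient in $\eta$ is $\hat J_\eta[\mathcal L]=\hat J_\pi J^\pi_\eta$.*

If the rule is undefined at states of probability zero, we set it to zero there.

**Axiom 1** (Linearity). *At every sample $x$, the map $\mathcal L\mapsto\hat J_\eta[\mathcal L]$ is linear.*

Linearity is over the reals, as in the original proof. The original axiom displays only the additive identity, and Proposition 1 covers that reading.

**Axiom 2** (Unbiasedness for linear losses). *For $\mathcal L(\phi)=a^\top\phi$, the mean $\mathbb E[\hat J_\eta]$ equals the true gradient $a^\top\Phi J^\pi_\eta$.*

**Theorem 1** (Generalized ST). *An estimator satisfies Axioms 1 and 2 if and only if there are $d\times K$ matrices $S(x)=S(x;\phi,\pi)$ such that, for all losses and samples,*

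$$\hat J_\eta=J_\phi\,S(x)\,J^\pi_\eta,\qquad\text{and}\qquad\mathbb E[S(x)]=\Phi.\tag{2}$$

*Proof.* **Only if.** Let $T(x)$ be the matrix whose $j$-th row is the output $\hat J_\pi$ at $x$ for the coordinate loss $\ell_j(\phi)=\phi_j$. Put

$$S(x)=\Phi+T(x)-\mathbb E[T].\tag{3}$$

This matrix depends only on $x,\phi,\pi$ and has mean $\Phi$. Axiom 2 for $\ell_1,\dots,\ell_d$ reads $\mathbb E[T]J^\pi_\eta=\Phi J^\pi_\eta$, so $S(x)J^\pi_\eta=T(x)J^\pi_\eta$.

Fix $\mathcal L$ and $x$. The linear loss $\sum_j(J_\phi)_j\ell_j$ has the same derivative at $\phi(x)$ as $\mathcal L$, and hence the same estimate. By Axiom 1,

$$\hat J_\eta[\mathcal L]=\sum_j(J_\phi)_j\,\hat J_\eta[\ell_j]=J_\phi T(x)J^\pi_\eta=J_\phi S(x)J^\pi_\eta.$$

**If.** The estimate (2) is linear in $\mathcal L$. For $\mathcal L(\phi)=a^\top\phi$ its mean is $a^\top\mathbb E[S]J^\pi_\eta=a^\top\Phi J^\pi_\eta$. □

The proof uses no property of $J^\pi_\eta$, and (3) does not involve it. Thus the same function $S(x;\phi,\pi)$ serves every model and parameter value at which the axioms hold. It does not matter whether they are imposed for one model or for all models.

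When $J^\pi_\eta$ has rank $K-1$, the correction in (3) has the form $b\mathbf 1^\top$ found in the original proof. For other models it need not. Take $\Phi=(0,1,2)$ and $\pi=((1-\eta)^2,\,2\eta(1-\eta),\,\eta^2)^\top$ with $0<\eta<1$. Differentiating $4\pi_1\pi_3=\pi_2^2$ shows that $w=(2\pi_3,-\pi_2,2\pi_1)$ satisfies $wJ^\pi_\eta=0$. So $\hat J_\pi=J_\phi(\Phi+w)$ obeys both axioms for this model. Its discrepancy $w$ is not a multiple of $\mathbf 1^\top$, yet (3) removes it.

Two variations on the hypotheses remain. Neither is needed for the proof above. First, if Axiom 1 is read as bare additivity, the statement itself requires a mild regularity condition.

**Proposition 1** (Additivity). *Suppose an estimator satisfies Axiom 2 and $\hat J_\eta[\mathcal L_1+\mathcal L_2]=\hat J_\eta[\mathcal L_1]+\hat J_\eta[\mathcal L_2]$. Then (2) holds, with $S$ from (3), whenever $J_\phi$ has rational entries. It holds for all losses if and only if, for each $x$, the estimate $\hat J_\eta$ is bounded over $J_\phi\in[0,1]^d$. This boundedness does not follow from the other hypotheses.*

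Second, an estimator may draw random numbers besides $x$. The matrix must then be allowed to depend on them too.

**Proposition 2** (Auxiliary Randomness). *If the rule in Definition 1 depends measurably on a random outcome $\omega$ that includes $x$, then Theorem 1 holds with $S(\omega;\phi,\pi)$ in place of $S(x;\phi,\pi)$.*

Both proofs are in Appendix A.

## 4 MINIMUM VARIANCE ESTIMATORS

By (3), a GST estimator is ST plus a centered term. We now optimize that term. Throughout this section $\pi_k>0$ for all $k$, and we write $z_k=\phi(k)-\bar\phi$, $z=z_x$ and $V=\mathbb E[zz^\top]$.

### 4.1 Variance and Bias in Centered Form

The criteria of Hooper and Shekhovtsov separate over the coordinates of $\eta$. We therefore fix one column $u$ of $J^\pi_\eta$ and write

$$S(x)u=\Phi u+n(x),\qquad\mathbb E[n]=0.$$

Their proxy variance is the variance for a linear loss $a^\top\phi$, averaged over a random slope $a$ with $\mathbb E[aa^\top]=W$. It equals $\mathbb E[n^\top Wn]$. The biases for the monomials $\phi_i\phi_j$ form the matrix

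$$B(n)=\mathbb E[nz^\top+zn^\top]-C,\qquad C=\sum_ku_kz_kz_k^\top,\tag{4}$$

as verified in Appendix B. For $0<\tau\le\infty$, their problems (14) and (16) become

$$\min_{\mathbb E[n]=0}\ \mathbb E[n^\top Wn]+\tfrac\tau2\|B(n)\|_F^2.\tag{5}$$

For $\tau=\infty$, the penalty is replaced by the constraint $B(n)=0$, and we set $1/\tau=0$.

### 4.2 Optimal Estimators

**Proposition 3.** *Work in an orthonormal eigenbasis of $V$, with eigenvalues $\lambda_i$, and set $0/0=0$. Problem (5) is solved by $n=\Gamma z$, where*

$$\Gamma_{ij}=\frac{C_{ij}}{\lambda_i+\lambda_j+1/\tau}\ \text{ for }W=I,\qquad\Gamma_{ij}=\frac{\lambda_iC_{ij}}{2\lambda_i\lambda_j+1/\tau}\ \text{ for }W=V^\dagger.\tag{6}$$

*For $W=I$ the solution is unique. For $W=V^\dagger$, $\tau=\infty$ and the one-hot embedding $\Phi=I$, it is unique and gives ZGR.*

The proof is in Appendix B. Since $\Gamma=\Gamma(u)$ is linear in $u$, the single matrix $S(x)$ with columns $\phi(k)+\Gamma(e_k)z$ is optimal for all coordinates and models at once.

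Hooper and Shekhovtsov obtained most of these solutions by Lagrangian calculations (their Appendices B and C). These cover $W=I$ with $\tau=\infty$, $W=I$ with finite $\tau$ for 1D and one-hot embeddings, and the characterization of ZGR. Our verification is the standard least-norm argument, used for hard constraints by He and Wu (2026). For finite $\tau$, the second formula in (6) also gives a parametric extension of ZGR, at the cost of an eigendecomposition.

## 5 CONCLUSION

The Generalized ST theorem follows from evaluating the estimator on $d$ coordinate losses and centering the result. The geometry of the simplex and the rank of the parameterization play no role. The centered form also absorbs the linear unbiasedness constraint, so the optimal estimators can be verified by a single expansion.

## A PROOFS: VARIATIONS ON THE HYPOTHESES

*Proof of Proposition 1.* The arguments are the classical ones for Cauchy's functional equation.

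**Factorization.** The identities $\mathbb E[S]=\Phi$ and $S(x)J^\pi_\eta=T(x)J^\pi_\eta$ did not use Axiom 1, so they still hold. Fix $x$, and for $a\in\mathbb R^d$ put

$$h(a)=\hat J_\eta[a^\top\phi]-a^\top T(x)J^\pi_\eta.$$

By Definition 1, the factorization holds for a loss with $J_\phi=a^\top$ exactly when $h(a)=0$. The function $h$ is additive and vanishes at the standard basis vectors, hence on $\mathbb Z^d$. So for every integer $m\ge1$,

$$m\,h(a)=h(ma)=h(ma-\lfloor ma\rfloor).$$

If $a$ is rational, choosing $m$ with $ma\in\mathbb Z^d$ gives $h(a)=0$. If the estimate is bounded on $[0,1]^d$, the right side is bounded in $m$, so $h(a)=0$ for every $a$. Conversely, (2) implies boundedness on $[0,1]^d$.

**Counterexample.** Using a basis of $\mathbb R$ over $\mathbb Q$ (Hamel, 1905), choose an additive $g\colon\mathbb R\to\mathbb R$ with $g(1)=0$ and $g(\sqrt2)=1$. Take $\Phi=(0,1)$ and $\pi=(1-\eta,\eta)^\top$ with $0<\eta<1$, so that $\Phi J^\pi_\eta=1$. Define

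$$\hat J_\pi=\big(J_\phi+g(J_\phi)(\phi(x)-\bar\phi)\big)\Phi.$$

This estimator is additive. For a linear loss $J_\phi$ is constant, so the second term has mean zero and Axiom 2 holds. At $x=2$, the estimate $\hat J_\eta$ is $1$ for $J_\phi=1$ and $\sqrt2+1-\eta$ for $J_\phi=\sqrt2$. No matrix $S(2)$ gives both values. □

*Proof of Proposition 2.* Define $T(\omega)$ as before. The only new issue is that $\mathbb E[T]$ might not exist. Let $P$ be the orthogonal projector onto the subspace $\{v\in\mathbb R^K:\mathbb E\|Tv\|<\infty\}$, which is defined without reference to $J^\pi_\eta$. Then $TP$ is integrable. Axiom 2 requires $TJ^\pi_\eta$ to be integrable, so $PJ^\pi_\eta=J^\pi_\eta$. The proof of Theorem 1 now applies with $TP$ in place of $T$. □

## B PROOFS: MINIMUM VARIANCE ESTIMATORS

*Proof of (4).* Hold $\bar\phi$ fixed at its current value. The loss $\phi_i\phi_j$ differs from $(\phi-\bar\phi)_i(\phi-\bar\phi)_j$ by an affine function, for which a GST estimator has no bias. For the centered product, the true derivative along $u$ is $C_{ij}$. The estimate is the $(i,j)$ entry of $(\Phi u+n)z^\top+z(\Phi u+n)^\top$. Taking its mean and using $\mathbb E[z]=0$ gives (4). □

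*Proof of Proposition 3.* **Equations for $\Gamma$.** If $Vv=0$, then $\sum_k\pi_k(v^\top z_k)^2=0$. Thus $v$ is orthogonal to every $z_k$, and $Cv=0$. In the eigenbasis, $C_{ij}$ therefore vanishes whenever $\lambda_i\lambda_j=0$.

Put $\Lambda=W\Gamma$. For $W=I$ we have $\Lambda=\Gamma$, and for $W=V^\dagger$ we have $\Lambda_{ij}=C_{ij}/(2\lambda_i\lambda_j+1/\tau)$. In both cases, entry by entry,

$$\Lambda=\Lambda^\top,\qquad B(\Gamma z)=\Gamma V+V\Gamma^\top-C=-\Lambda/\tau.$$

Also $\mathbb E[\Gamma z]=0$, so $\Gamma z$ is feasible.

**Optimality.** Write any feasible competitor as $n=\Gamma z+\delta$, and let

$$D=B(n)-B(\Gamma z)=\mathbb E[\delta z^\top+z\delta^\top].$$

Since $\Lambda$ is symmetric, passing from $\Gamma z$ to $n$ changes the variance term by

$$2\,\mathbb E[\delta^\top\Lambda z]+\mathbb E[\delta^\top W\delta]=\langle\Lambda,D\rangle_F+\mathbb E[\delta^\top W\delta].$$

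For $\tau=\infty$, feasibility gives $D=0$. For finite $\tau$, the penalty changes by $-\langle\Lambda,D\rangle_F+\frac\tau2\|D\|_F^2$, and the cross terms cancel. In both cases the total change is nonnegative. It is zero only if $\mathbb E[\delta^\top W\delta]=0$ and $D=0$, which for $W=I$ forces $\delta=0$.

**ZGR.** Let $\Phi=I$, $W=V^\dagger$ and $\tau=\infty$, so that $\Gamma=\frac12CV^\dagger$. In the standard basis, $z_k=e_k-\pi$ and $Ve_x=\pi_xz$. We have $CV^\dagger V=C$ by the first step, and $\sum_ku_k=0$ because the probabilities sum to one. Hence

$$\Gamma z=\frac{Ce_x}{2\pi_x}=\frac{u_xz-\pi_xu}{2\pi_x},\qquad S(x)u=\tfrac12\Big(u+\frac{u_x}{\pi_x}z\Big),$$

which is ZGR in (1).

For any other minimizer, $\delta(x)$ lies in $\ker V^\dagger=\operatorname{span}\{\mathbf 1\}$, so $\delta(x)=c(x)\mathbf 1$ with $\mathbb E[c]=0$. Then $0=D_{kk}=2\pi_kc(k)$ for every $k$, and $\delta=0$. □
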